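# ANALYTIC SOLUTIONS OF A CONTRACTIVE FUNCTIONAL EQUATION AND DEEP LEARNING OF NON POLYNOMIAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Ancellin proved that every polynomial of one variable solves a contractive equation $F=e_0+\sum\beta_iF\circ e_i$ with piecewise linear data, and Després derived from it a convergent layer by layer training algorithm. We ask whether the equation has other analytic solutions. In one variable and with expanding maps, it has none. In several variables it has many: every elementary function, and more generally every solution of a polynomial differential equation, is the restriction to a face of an analytic solution on a cube. With finitely many additional inputs, the same algorithm therefore converges geometrically to all these functions in the $L^\infty$ norm.

2020 *Mathematics Subject Classification.* 65Q20, 39B22, 68T07.

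*Keywords.* Functional equation, Neural Networks, rigidity, differential equations.

## 1. Introduction

The approximation of the square function by ReLU Neural Networks [19] comes from an identity: $H(x)=x(1-x)$ is equal to $\frac14g+\frac14H\circ g$, where $g$ is the hat function. Després and Ancellin [5] found a contractive identity of this kind, with several piecewise linear maps, for every polynomial of one variable. Després [4] used it to prove the convergence of an algorithm which adds one layer at a time by convex minimization. He left open the extension of the method to non polynomial functions in higher dimension.

The convergence proof needs nothing but the identity. So we ask: *are polynomials the only analytic functions which satisfy one?*

What is known about related equations suggests that they are. The only smooth functions computed by weighted finite automata are polynomials [6]; this corresponds to one integer slope and aligned translations. A compactly supported refinable function with a finite mask is never $C^\infty$ [18]. The closest result is due to Huang and Zhang [10], after [9]: a $C^3$ solution of $f=\alpha\varphi+\beta f\circ\varphi$ on an interval, with $|\beta|<1$ and a single piecewise linear map $\varphi$, has degree at most two. These results assume less regularity than we do, but they do not cover the basis of [4], which has several overlapping maps with slopes such as $9/4$.

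This Note establishes the following facts.

- In one variable, for any number of maps whose non zero slopes have modulus $>1$, as in [4], every analytic solution is a polynomial. Moreover the networks built on such maps stay at a positive distance from $\log(1+x)$, $\tanh x$ or $e^{-x^2}$, whatever their depth and their weights (Theorem 3.1).
- Non polynomial analytic solutions exist in two variables.
- Let $H(x)$, $x\in[0,1]^d$, be an elementary function, or more generally a coordinate of the flow of a polynomial vector field. Then $H(x)=F(x,0)$, where $F$ is an analytic solution on a cube of finite dimension (Theorem 6.1).
- Consequently the algorithm of [4], with fixed maps and a constant number of trained coefficients per layer, converges geometrically to such an $H$.

Other constructions for non polynomial targets use weights which depend on the layer or on the accuracy [11, 15], or a fixed recurrent network which runs through a sequence of polynomial approximations [1]. Here one exact and finite linear equation serves for all accuracies. The evaluation cost remains exponential in the depth, as in [4].

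Several tools are borrowed. The count of Section 3 is a form of Tamari's argument with Følner sets, and is followed by the Carleman transform of mean periodic functions [12]. Section 5 uses polar forms [16] and redundant digits, as in on-line arithmetic [17]. It was suggested by von Neumann's way of sampling the exponential law [14, 7]. Section 6 starts from the Alekseev-Gröbner formula [8].

Section 2 fixes the notations and Section 3 treats one variable. Sections 4 and 5 reduce more and more general linear equations to the contractive one. The main result is proved in Section 6 and discussed in Section 7.

## 2. The functional equation in several variables

We set $I=[0,1]$ and write $\|\cdot\|$ for the maximum norm. A polytope is the convex hull of finitely many points, and a box is a product of compact intervals. A map on a polytope is *PL* if it is continuous, and affine on each piece of a finite subdivision in polytopes. PL maps are computed by ReLU networks [2]. A function is *analytic* on a polytope if it is real analytic on a neighborhood of it.

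Three standard facts about a polytope $X$ will be used. The Euclidean projection on $X$ is PL. Every open cover of $X$ has a finite PL partition of unity. For $x\in X$ and $0<\tau\le1$,

$$x+\tau(X-x)\ \text{ is a neighborhood of } x \text{ in } X. \tag{2.1}$$

**Definition 2.1.** An *analytic solution* is an analytic function $F$ on a box $Q$ such that

$$F=e_0+\sum_{i=1}^r\beta_i\,F\circ e_i \tag{2.2}$$

for some PL maps $e_0:Q\to\mathbb R$ and $e_i:Q\to Q$, and some real constants with

$$K=\sum_{i=1}^r|\beta_i|<1. \tag{2.3}$$

Substitution of the equation in itself replaces $K$ by $K^2$, so $K$ can be made as small as desired. One may also add a constant to $F$, and rescale or reflect the variables. Our starting point is the following result.

**Theorem 2.1** ([5], [4, Theorem 2.1])**.** *Every real polynomial of one variable is an analytic solution on $I$.*

The algorithm of [4] is defined by maps $e_1,\dots,e_r$ and a finite dimensional space $\mathcal E$ of PL functions. A *step* is an operation

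$$f\longmapsto \ell+\sum_{i=1}^r\alpha_i\,f\circ e_i,\qquad(\ell,\alpha)\in\mathcal E\times\mathbb R^r. \tag{2.4}$$

One starts from $f_0=0$, and obtains $f_{k+1}$ from $f_k$ by a step $(\ell^k,\alpha^k)$ which minimizes $\|f_{k+1}-F\|$. This is a convex problem. If (2.2-2.3) holds with $e_0\in\mathcal E$, comparison with the step $(e_0,\beta)$ gives, as in [4, Theorem 4.1],

$$\|f_k-F\|\le K^k\|F\|. \tag{2.5}$$

**Problem 1.** *Given $H$ on $I^d$, find $D\ge0$ and an analytic solution $F$ on $I^{d}\times I^D$ such that $F(x,0)=H(x)$.*

We say that $H$ is a *slice* of $F$ if it is obtained by freezing some variables at endpoints of their intervals and adding a constant. A slice of a slice is a slice. Problem 1 is solvable as soon as $H$ is a slice of an analytic solution.

**Lemma 2.1.** *The function $F(x,y)=x^2/(1+y)$ is an analytic solution on $I^2$. In particular $1/(1+y)$ is a slice of an analytic solution.*

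*Proof.* One has $|3x-1-y|\le2$ on $I^2$. Expansion of the square shows that

$$F(x,y)=\frac{2x}3-\frac{1+y}9+\frac49\,F\left(\frac{|3x-1-y|}2,\,y\right).\qquad\square$$

## 3. Rigidity in one variable

In this Section $Q=I$. The maps $e_1,\dots,e_r$ are called *expanding* if all their non zero slopes have modulus $>1$.

**Lemma 3.1.** *Assume the maps are expanding. There exist an integer $k$, a finite set $Y\subset(0,1)$ and $\delta>0$ with the following property. Let $f$ be obtained from some continuous function by $k$ steps (2.4), or be a uniform limit of such functions. Then the functions $t\mapsto f(y+t)$, $y\in Y$, are linearly dependent on $[-\delta,\delta]$ modulo affine functions.*

*Proof.* • Suppose the $e_i$ have $s$ distinct non zero slopes, all of modulus at least $\lambda>1$. Let $e_w$ run over the compositions of $k$ maps. Their non zero slopes form a set $A$ of at most $(k+1)^s$ numbers, all of modulus at least $\lambda^k$. We fix $k$ such that $\sum_{a\in A}1/|a|<1/2$. The non constant affine branches of the $e_w$ are of the form $x\mapsto a(x+c)$, with $a\in A$ and $c$ in a finite set $C$.

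A function obtained from $h$ by $k$ steps can be written $f=\ell+\sum_w\alpha_w\,h\circ e_w$, where $\ell$ lies in a fixed finite dimensional space of PL functions. Let $Z$ be a finite set which contains $0$, $1$, and the breakpoints of this space and of the $e_w$.

• The additive group generated by $C$ is isomorphic to some $\mathbb Z^\nu$. A large cube in this group is a non empty finite set $\Phi\subset\mathbb R$ with $|\Phi+C|\le2|\Phi|$. For $\sigma\in\mathbb R$ define

$$Y_\sigma=(\Phi+\sigma)\cap I,\qquad M_\sigma=\{(a,u):\ a\in A,\ u\in\Phi+C+\sigma,\ au\in I\}.$$

Then

$$\int_{\mathbb R}|M_\sigma|\,d\sigma=|\Phi+C|\sum_{a\in A}\frac1{|a|}<|\Phi|=\int_{\mathbb R}|Y_\sigma|\,d\sigma.$$

So $|M_\sigma|<|Y_\sigma|$ on a set of positive measure. We choose $\sigma$ in this set such that $Y=Y_\sigma$ avoids $Z$, and we take $\delta<\operatorname{dist}(Y,Z)$.

• Extend $h$ continuously to $\mathbb R$. Modulo affine functions, each $f(y+\cdot)$ is on $[-\delta,\delta]$ a combination of the functions $t\mapsto h(a(u+t))$, $(a,u)\in M_\sigma$. There are fewer than $|Y|$ of them, which gives the dependence. It passes to uniform limits, by normalization of the coefficients and extraction of a subsequence. □

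Let $\mathcal N$ be the set of all functions obtained from $0$ by any number of steps, with any weights.

**Theorem 3.1.** *Assume the maps are expanding, and let $H$ be analytic on $I$.*

*(i) If $H$ satisfies (2.2), with or without (2.3), then $H$ is a polynomial.*

*(ii) If the algorithm converges uniformly to $H$ and $(\alpha^k)$ has a bounded subsequence, then $H$ is a polynomial.*

*(iii) If $H$ is in the closure of $\mathcal N$, then $p=H''$ extends analytically to $\mathbb R$ and satisfies*

$$\sum_{j=0}^nc_j\,p(y_j+t)=0\quad(t\in\mathbb R), \tag{3.1}$$

*for some $y_0<\dots<y_n$ and $c_j\ne0$. In particular $1/(1+x)$, $\log(1+x)$, $\tanh x$ and $e^{-x^2}$ are at a positive distance from $\mathcal N$.*

*Proof.* • Lemma 3.1 applies to $H$ in case (iii), and also in case (i) with $\mathcal E=\mathbb Re_0$. Two differentiations give (3.1) for small $t$. If $n=0$ then $p=0$, so we assume $n\ge1$. If $p$ is analytic on $(u,v)\supset I$, the formula

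$$p(x)=-c_n^{-1}\sum_{j<n}c_j\,p(x-y_n+y_j)$$

continues it up to $v+y_n-y_{n-1}$. The same can be done on the left. By induction $p$ is analytic on $\mathbb R$, satisfies (3.1), and is bounded by $Ce^{C|x|}$.

The first two examples in (iii) do not extend to $\mathbb R$. For the last two, $p$ is integrable and non zero. But (3.1) would force its Fourier transform to vanish outside a discrete set, hence everywhere. This proves (iii).

• We continue with case (i). The Carleman transform of $p$ is defined on two half planes by

$$\widehat p(\xi)=\int_0^{\pm\infty}p(x)e^{-\xi x}\,dx\qquad\text{for }\pm\operatorname{Re}\xi\text{ large}.$$

For $a\ne0$, the transform of $p(ax+b)$ is, on both half planes,

$$\frac{e^{\xi b/a}}a\left(\widehat p(\xi/a)-\int_0^bp(u)e^{-\xi u/a}\,du\right). \tag{3.2}$$

By (3.1), the product $\widehat p(\xi)\sum_jc_je^{\xi y_j}$ is therefore the restriction of one entire function of exponential type. So $\widehat p$ extends meromorphically to $\mathbb C$.

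• On an interval where $e_0$ is affine and $e_i(x)=a_ix+b_i$, equation (2.2) gives $p(x)=\sum\beta_ia_i^2\,p(a_ix+b_i)$. By analyticity this holds on $\mathbb R$. By (3.2) the function

$$\widehat p(\xi)-\sum_{a_i\ne0}\beta_ia_i\,e^{\xi b_i/a_i}\,\widehat p(\xi/a_i)$$

is entire. Suppose $\widehat p$ has a non zero pole, and let $\xi_0$ be one of least modulus. No $\xi_0/a_i$ is a pole since $|a_i|>1$, which is a contradiction.

• The transform of $x^j$ is $j!/\xi^{j+1}$. So there is a polynomial $q$ such that $\widehat p-\widehat q$ is entire. It is a quotient of entire functions of exponential type, hence it is of exponential type by Lindelöf's theorem [13, Chapter I]. It is bounded outside a vertical strip, hence everywhere by the Phragmén-Lindelöf principle. It tends to $0$ at $+\infty$, hence it vanishes. The Laplace transform is injective, so $p=q$ and (i) is proved.

• In case (ii), extract a subsequence along which $\alpha^k$ converges. Then $\ell^k=f_{k+1}-\sum\alpha_i^kf_k\circ e_i$ converges in $\mathcal E$. So $H$ satisfies (2.2), and (i) applies. □

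For many usual functions, the condition on the slopes can be removed.

**Proposition 3.1.** *Let $H$ be an analytic solution on $I$, with arbitrary PL maps. Assume that, for some complex $\omega\ne0$, $H$ extends holomorphically near $I+\omega\mathbb R$ and differs on this set from a polynomial by a bounded function. Then $H$ is a polynomial.*

*Proof.* Let $N(x)=\inf_P\sup_{t\in\mathbb R}|H(x+\omega t)-P(t)|$, where $P$ runs over complex polynomials. This function is bounded on $I$. Let $J$ be a non trivial closed interval on which all the data are affine. The equation on $J$ continues analytically to $J+\omega\mathbb R$, so $N(x)\le\sum|\beta_i|N(e_i(x))$ on $J$. Hence $\sup N\le K\sup N$ and $N=0$. Finally, a uniform limit of polynomials on $\mathbb R$ is a polynomial. □

This excludes $e^x$ (take $\omega=i$), and $\sin x$, $\tanh x$, $e^{-x^2}$ (take $\omega=1$). It also excludes every non polynomial rational function (take $\omega=e^{i\theta}$ with $\theta>0$ small). For these functions Problem 1 requires $D\ge1$.

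## 4. Systems with variable coefficients

We turn to existence. Let $\mathcal A$ denote the algebra generated by the PL functions on a given polytope. It contains the polynomials.

**Definition 4.1.** Analytic functions $G_1,\dots,G_n$ on polytopes $X_1,\dots,X_n$ form a *contractive system* if each of them is a finite sum

$$G_j=q_j+\sum_ip_{ji}\;G_{\sigma(j,i)}\circ e_{ji}, \tag{4.1}$$

where $q_j,p_{ji}\in\mathcal A$, the maps $e_{ji}:X_j\to X_{\sigma(j,i)}$ are PL, and the *mass* $\max_{X_j}\sum_i|p_{ji}|$ is less than $1$.

**Lemma 4.1.** *If the $X_j$ are boxes, then $G(z_1,\dots,z_n)=\sum_jG_j(z_j)$ forms a contractive system by itself, and each $G_j$ is a slice of $G$. If moreover the $q_j$ are PL and the $p_{ji}$ are constant, then $G$ is an analytic solution.*

*Proof.* Substitute the system in itself until all masses are less than $1/n$, and add the equations. Fix a vertex $o_j$ of each box. On the right hand side, replace $G_j(z)$ by $G(o_1,\dots,z,\dots,o_n)$ plus a constant. □

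**Lemma 4.2.** *Every $p\in\mathcal A$ can be written $P\circ\iota$, where $P$ is an analytic solution and $\iota$ is PL.*

*Proof.* By polarization, a polynomial of several variables is a sum of univariate polynomials of linear forms. So $p=\sum_jh_j\circ\iota_j$, with polynomials $h_j$ and PL functions $\iota_j$ with values in $I$. Apply Theorem 2.1 and Lemma 4.1 to $P(y)=\sum h_j(y_j)$. □

**Proposition 4.1.** *Let $G_1$ belong to a contractive system and let $\pi:I^d\to X_1$ be affine. Then $G_1\circ\pi$ is a slice of an analytic solution.*

*Proof.* • We first pass to boxes. Let $X=X_j$ have vertices $v_1,\dots,v_k$, and let $\Pi$ be the projection on $X$. Let $b:X\to I^k$ be the PL barycentric coordinates given by a triangulation with these vertices. For $x\in X$ set

$$\pi_x(t)=x+\frac1k\sum_lt_l(v_l-x),\qquad s_x(y)=b\big(\Pi(x+k(y-x))\big).$$

The affine map $\pi_x$ sends $I^k$ into $X$. By (2.1), $\pi_x\circ s_x$ is the identity near $x$. A PL partition of unity $(u_x)$ gives a finite sum

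$$G_j=\sum_xu_x\,(G_j\circ\pi_x)\circ s_x.$$

Its insertion in the right hand side of (4.1) does not increase the masses. So the functions $G_j\circ\pi_x$, together with $G_1\circ\pi$, form a contractive system on cubes. By Lemma 4.1, $G_1\circ\pi$ is a slice of an analytic function $G$ on a unit cube $Q$ such that

$$G=q+\sum_{i=1}^rp_i\,G\circ e_i,\qquad q,p_i\in\mathcal A,\qquad\max_Q\sum_i|p_i|<1. \tag{4.2}$$

• Next we arrange that $\sum\|p_i\|<1$. Approximate each $p_i$ by a PL function and separate its positive and negative parts. Up to terms whose coefficients have an arbitrarily small sum of norms, the sum in (4.2) becomes $\sum_{i\le2r}\varepsilon_iu_i\,G\circ e_i'$. Here $\varepsilon_i=\pm1$, the $u_i\ge0$ are PL, and $\sum u_i\le\kappa<1$.

Let $S_i=u_1+\dots+u_i$, $S_0=0$, and let $N$ be a large integer. For $1\le j\le\lceil\kappa N\rceil$, let $\omega_{ij}$ be the length of $[NS_{i-1},NS_i]\cap[j-1,j]$. These are PL functions with $\sum_j\omega_{ij}=Nu_i$ and $\sum_i\omega_{ij}\le1$. At a given point and for a given $i$, at most two of them differ from $0$ and $1$. Therefore

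$$0\le u_i-\frac1N\sum_j(3\omega_{ij}-2)_+\le\frac2N. \tag{4.3}$$

At a given point and for a given $j$, at most one $\omega_{ij}$ exceeds $1/2$. Therefore

$$\sum_i\varepsilon_i(3\omega_{ij}-2)_+\,G\circ e_i'=\widetilde p_j\;G\circ\widetilde e_j,$$

where

$$\widetilde p_j=\sum_i\varepsilon_i(3\omega_{ij}-2)_+,\qquad\widetilde e_j=\sum_i\min\big(e_i',(6\omega_{ij}-3)_+\big),$$

the minimum being taken in each coordinate. The map $\widetilde e_j:Q\to Q$ is PL and $\|\widetilde p_j\|\le1$. The new coefficients are the $\widetilde p_j/N$ and, up to sign, the remainders (4.3). The sum of their norms is at most $\kappa+(4r+1)/N$. So we may assume $\sum\|p_i\|<1$ in (4.2).

• Finally we store the coefficients in a new variable $w\in[-1,1]$. Set $p_0=q$. By Lemma 4.2, $wp_i(z)=P_i(\iota_i(w,z))$ for $0\le i\le r$, with analytic solutions $P_i$. Fix $M>\max\|P_i\|$. Given $0<\epsilon<1/2$, we can write

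$$P_i=\ell_i+\sum_j\gamma_{ij}\,P_i\circ d_{ij},\qquad\sum_j|\gamma_{ij}|\le\epsilon,$$

with PL data, and then $\|\ell_i-P_i\|\le\epsilon M$. For $i\ge1$ define

$$A(w,z)=wG(z),\qquad B_i(y,z)=\frac{P_i(y)G(z)}{4M},\qquad c_i=\|p_i\|+\epsilon M.$$

One has $|\ell_i|\le2M$ and $|\ell_i\circ\iota_i|\le c_i$. With $\iota_i=\iota_i(w,z)$, the following identities hold:

$$B_i(y,z)=\frac12A\left(\frac{\ell_i(y)}{2M},z\right)+\sum_j\gamma_{ij}B_i(d_{ij}(y),z),$$

$$\begin{aligned}A(w,z)={}&\ell_0(\iota_0)+\sum_j\gamma_{0j}P_0(d_{0j}(\iota_0))\\&+\sum_{i=1}^r\left[c_i\,A\left(\frac{\ell_i(\iota_i)}{c_i},e_i(z)\right)+4M\sum_j\gamma_{ij}B_i\big(d_{ij}(\iota_i),e_i(z)\big)\right].\end{aligned}$$

Their masses are at most $\frac12+\epsilon$ and $\sum_{i\ge1}\|p_i\|+(1+5rM)\epsilon$. For $\epsilon$ small, $(A,P_0,B_1,\dots,B_r)$ is a contractive system on boxes, with constant coefficients and PL source terms. Since $G=A(1,\cdot)$, Lemma 4.1 concludes. □

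**Remark 4.1.** This already reaches the exponential. On the triangle $0\le a\le b\le\frac12$, consider the analytic functions $g_1=(e^b-e^a)/(b-a)$ and $g_2=(g_1-e^a)/(b-a)$. With $c=(a+b)/2$ one checks that

$$\begin{aligned}g_1(a,b)&=1+a\,g_1(0,a)+(b-a)\,g_2(a,b),\\ g_2(a,b)&=\tfrac14\big(g_2(a,c)+g_2(c,b)+g_1(a,c)\big).\end{aligned}$$

The masses are $\frac12$ and $\frac34$, and $g_1(a,a)=e^a$. The first line expresses the differential equation and the second one is a subdivision rule. The next Section generalizes this mechanism.

## 5. Integral equations

Let $Y$ and $\Omega$ be polytopes. A map $\psi:Y\to\Omega$ is *admissible of order $N$* if $\psi(y)=\Psi(y,\dots,y)$, where the polar form $\Psi$ is affine in each of its $N$ arguments and sends $Y^N$ into $\Omega$. The order can always be increased. Such a $\Psi$ sends $Y^N$ into $\Omega$ if and only if it does so on tuples of vertices. Hence the admissible maps of order $N$ form a polytope, in a finite dimensional space of polynomial maps.

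**Lemma 5.1.** *Compositions and pairs of admissible maps are admissible. A map from a product of polytopes to $\Omega$ which is affine in each factor is admissible. A polynomial map with values in the interior of $\Omega$ is admissible.*

*Proof.* For a composition, use a separate group of variables in each argument of the outer polar form. Pairs and separately affine maps are immediate.

For the last claim, take any polar form $\Psi$ of $\psi$, of some order $N$, with no condition on its values. Let $\Psi_L(y_1,\dots,y_L)$ be the mean of $\Psi(y_{i_1},\dots,y_{i_N})$ over tuples of distinct indices. It is a polar form of $\psi$. The mean over all tuples is $\psi(\frac1L\sum y_i)$, and the proportion of tuples with a repetition is $O(1/L)$. So $\Psi_L$ is within $O(1/L)$ of $\psi(Y)$, and takes its values in $\Omega$ for $L$ large. □

Let $\Omega$ be a polytope with non empty interior, and let $G$ be analytic on $\Omega$. A function $f$ on $\Omega$ is an *average of $G$ of mass $\kappa$* if it is a finite sum

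$$f(z)=q(z)+\sum_k\kappa_k\int_{I^m}G(\psi_k(z,\theta))\,d\theta,\qquad\sum_k|\kappa_k|\le\kappa,$$

where $q$ is a polynomial, the $\kappa_k$ are real constants, and the $\psi_k:\Omega\times I^m\to\Omega$ are admissible.

**Proposition 5.1.** *Assume that $G$ is an average of itself of mass $\kappa<1$, and that its first partial derivatives are averages of $G$, of any mass. Then $G$ belongs to a contractive system.*

*Proof.* The idea is to treat the coefficients of the maps $\psi_k$ as variables, since subdivision of the integral acts affinely on them.

• After a translation, $0\in\Omega$. Define the polytopes

$$\Gamma=\{(a,\ell):\ 0\le\ell\le1,\ a\in(1-\ell)\Omega\},\qquad X=\Gamma\times\Omega.$$

The map $((a,\ell),c,s)\mapsto a+s\ell c$ sends $\Gamma\times\Omega\times I$ into $\Omega$, and is admissible. The divided difference

$$\Delta(a,\ell,c)=\int_0^1c\cdot\nabla G(a+s\ell c)\,ds$$

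is analytic on $X$, and $G(a+\ell c)=G(a)+\ell\Delta(a,\ell,c)$. For $c,c'\in\Omega$ and $0<\mu<1$, it satisfies

$$\Delta(a,\ell,\mu c+(1-\mu)c')=\Delta(a,\ell,\mu c)+(1-\mu)\,\Delta(a+\mu\ell c,(1-\mu)\ell,c'). \tag{5.1}$$

Let $\mathcal T$ be the polytope of admissible maps $X\times I^m\to\Omega$ of order $N$. On $Z=\Gamma\times\mathcal T\times X$ define the analytic functions

$$R(a,\ell,\chi,x)=\int_{I^m}\Delta(a,\ell,\chi(x,\theta))\,d\theta,\qquad S(a,\ell,\chi,x)=\int_{I^m}G(a+\ell\chi(x,\theta))\,d\theta.$$

Here $x\in X$ is independent of $(a,\ell)$, and $S=G(a)+\ell R$.

Insert the hypothesis on $\nabla G$ in the definition of $\Delta$. By Lemma 5.1, if $m$ and $N$ are fixed large enough, the two hypotheses give

$$\begin{aligned}G(z)&=q(z)+\sum_k\kappa_k\,S\big(0,1,\psi_k,(0,1,z)\big),\\ \Delta(x)&=\widetilde q(x)+\sum_k\widetilde\kappa_k(x)\,S(0,1,\widetilde\psi_k,x).\end{aligned} \tag{5.2}$$

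In these formulas $\psi_k,\widetilde\psi_k\in\mathcal T$, and $\widetilde q$, $\widetilde\kappa_k$ are polynomials. Fix $C>0$ with $\sum|\widetilde\kappa_k|\le C$ on $X$.

• We now subdivide. Set $\mu=2^{-N-1}$ and fix $(\chi_0,x_0)\in\mathcal T\times X$. For $v\in\{0,1\}^m$, let $c_v=\chi_0(x_0,v)$ and

$$\chi_v(x,\theta)=\frac1{1-\mu}\left[\chi\left(\frac{x_0+x}2,\frac{v+\theta}2\right)-\mu c_v\right],$$

$$T_v(a,\ell,\chi,x)=\big(a+\mu\ell c_v,\ (1-\mu)\ell,\ \chi_v,\ 2x-x_0\big).$$

The map $T_v$ is affine because $c_v$ is frozen. We claim that it sends a point of $Z$ into $Z$ when $(\chi,x)$ is close to $(\chi_0,x_0)$.

The first two components lie in $\Gamma$ by convexity. Set $y_0=(x_0,v)$. By (2.1), $2x-x_0\in X$ and $2\chi(y_0)-c_v\in\Omega$. Let $\Psi$ be a polar form of $\chi$ with values in $\Omega$. Then $\Psi(\frac{y_0+y_1}2,\dots,\frac{y_0+y_N}2)$ expands as the mean of $2^N$ separately affine maps with values in $\Omega$. One of them is the constant $\chi(y_0)$, with weight $2\mu$. Subtraction of $\mu c_v$ changes this term into $\mu(2\chi(y_0)-c_v)$, and the weights now add up to $1-\mu$. So $\chi_v\in\mathcal T$, which proves the claim.

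By construction $\chi(x,\frac{v+\theta}2)=\mu c_v+(1-\mu)\chi_v(2x-x_0,\theta)$. We split $I^m$ in $2^m$ cubes and use (5.1). For $(\chi,x)$ close to $(\chi_0,x_0)$, this gives

$$S=2^{-m}\sum_vS\circ T_v,\qquad R=2^{-m}\sum_v\big[\Delta(a,\ell,\mu c_v)+(1-\mu)R\circ T_v\big].$$

We glue these local identities with a PL partition of unity on $\mathcal T\times X$, after composing the last two components of each $T_v$ with the projection on $\mathcal T\times X$. The result, valid on all of $Z$, is

$$S=\sum_iu_i\,S\circ T_i,\qquad R=\sum_iu_i\big[\Delta(a,\ell,\mu c_i)+(1-\mu)R\circ T_i\big]. \tag{5.3}$$

Here $c_i\in\Omega$, the $u_i\ge0$ are PL with sum $1$, and the PL maps $T_i:Z\to Z$ multiply $\ell$ by $1-\mu$.

• Iterate the first identity (5.3) $j$ times, then use $S=G(a)+\ell R$. This writes $S$ in the form (4.1), with mass $1$ on $G$ and mass at most $\epsilon=(1-\mu)^j$ on $R$. Insert this expression in (5.2), and insert the resulting expression of $\Delta$ in the second identity (5.3). We get a closed system for $G$ and $R$:

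- the equation for $G$ has mass at most $\kappa$ on $G$ and $\kappa\epsilon$ on $R$;
- the equation for $R$ has mass at most $C$ on $G$ and $1-\mu+C\epsilon$ on $R$.

For the unknowns $G$ and $\frac\mu{2C}R$, the total masses are at most $\kappa+2C\kappa\epsilon/\mu$ and $1-\mu/2+C\epsilon$. Both are less than $1$ for $j$ large. □

The Cauchy formula will require complex values and rational kernels. From now on, polynomials may have complex coefficients, and a rational function is a quotient of polynomials in real variables whose denominator does not vanish on the domain.

Let $U:\Omega\to\mathbb C$ be real analytic. A *transform of $U$ of size $\kappa$* is a finite sum

$$q(z)+\sum_k\int_{I^m}p_k(z,\theta)\,U(\psi_k(z,\theta))\,d\theta,\qquad\sum_k\|p_k\|\le\kappa,$$

with $q$ polynomial, $p_k$ rational and $\psi_k$ admissible.

**Corollary 5.1.** *Assume that $U$ is a transform of itself of size $1/3$, and that its first partial derivatives are transforms of $U$. Then, for every affine $\pi:I^d\to\Omega$, the function $\operatorname{Re}U\circ\pi$ is a slice of an analytic solution.*

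*Proof.* Let $w$ range over the square $[-1,1]+i[-1,1]$, and let $u\in[-1,1]$, $v\in[1,2]$. On the product $\widetilde\Omega$ of $\Omega$ with these three sets, define

$$G(z,w,u,v)=\frac{\operatorname{Re}(wU(z))+u}v.$$

Let $p\ne0$ be rational on $\widetilde\Omega\times I^m$. One can write $p=p'/p''$, with polynomials such that $1<p''<2$. Indeed, make the denominator positive by means of its conjugate, then multiply both terms by a polynomial close to $3/2$ times its inverse. With $\kappa=2\|p\|$ one has $|p'|<\kappa$ and

$$\operatorname{Re}(p\,U\circ\psi)=\kappa\,G(\psi,p'/\kappa,0,p''),\qquad\operatorname{Re}p=\kappa\,G(z,0,\operatorname{Re}p'/\kappa,p'').$$

If $\psi$ is admissible, so are these arguments of $G$, by Lemma 5.1.

By the second formula, a real rational function on $\widetilde\Omega$ is an average of $G$. Its mass is as small as desired, since one can first subtract a polynomial approximation. Since $|w/v|\le\sqrt2$, the first formula then shows that $G$ is an average of itself of mass arbitrarily close to $2\sqrt2/3<1$.

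Each first derivative of $G$ has the form $\operatorname{Re}(\rho+\rho'f)$, where $\rho$ and $\rho'$ are rational and $f$ is $U$ or a first derivative of $U$. So it is an average of $G$. Propositions 5.1 and 4.1 apply, and $\operatorname{Re}U(z)=G(z,1,0,1)$. □

## 6. Differential equations and the Deep Learning algorithm

**Theorem 6.1.** *Let $V:\mathbb R^n\to\mathbb R^n$ and $y_0:\mathbb R^d\to\mathbb R^n$ be polynomial maps. Assume that the solution of*

$$\partial_ty=V(y),\qquad y(0,x)=y_0(x),$$

*exists for $0\le t\le1$ and all $x\in I^d$. Let $H(x)$ be the first coordinate of $y(1,x)$. Then there exist $D$ and an analytic function $F$ on $I^d\times I^D$ which satisfies (2.2-2.3) and $F(x,0)=H(x)$.*

*Proof.* The flow solves a linear transport equation. We turn it into an integral equation of the type of Corollary 5.1. In this proof the norm $|\cdot|$ on $\mathbb C^n$, and on $\mathbb C$, is the largest absolute value of the real and imaginary parts. Its closed unit ball $B\subset\mathbb C^n$ is a box.

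• Let $u(t,\xi)$ be the first coordinate, at time $1$, of the complex solution which passes through $\xi$ at the real time $t$. This function is real analytic on an open set, holomorphic in $\xi$, and $\partial_tu+\partial_\xi u\cdot V=0$. By compactness there is $\rho>0$ such that the open set contains $(t,\xi)$ whenever $t\in I$ and $|\xi-y(t,x)|\le\rho$ for some $x\in I^d$. Let $L>0$ be a Lipschitz constant of $V$ on a ball containing all these $\xi$.

We choose coordinates in which a neighborhood of the trajectories is an invariant polytope. Take $T>e^{4L}$. By approximating $1/(\sigma\log T)$, one finds a real polynomial $t(\sigma)$ such that

$$t(1)=0,\qquad t(T)=1,\qquad0<t'(\sigma)\le\frac1{4L\sigma}\quad\text{on }[1,T].$$

Let $\epsilon=\rho/(T+1)$. By approximating the $\sigma$ derivative of $y(t(\sigma),x)$ and integrating, one finds a real polynomial map $\bar y(x,\sigma)$ such that

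$$\bar y(x,1)=y_0(x),\qquad|\bar y-y(t(\sigma),x)|\le\epsilon,\qquad|t'V(\bar y)-\partial_\sigma\bar y|\le\epsilon/12.$$

On the polytope

$$\Omega=\{z=(x,\sigma,\eta)\in I^d\times[1,T]\times\mathbb C^n:\ |\eta|\le\sigma\}$$

define

$$U(z)=u(t(\sigma),\bar y+\epsilon\eta),\qquad W(z)=\epsilon^{-1}\big(t'V(\bar y+\epsilon\eta)-\partial_\sigma\bar y\big).$$

The function $U$ is analytic on $\Omega$ and holomorphic in $\eta$. It is a polynomial on the face $\sigma=T$, and $U(x,1,0)=H(x)$. The map $W$ is polynomial and $|W|\le\frac14+\frac1{12}=\frac13$ on $\Omega$. The chain rule gives

$$\partial_\sigma U=-\partial_\eta U\cdot W,\qquad\partial_{x_j}U=\epsilon^{-1}\,\partial_\eta U\cdot\partial_{x_j}\bar y. \tag{6.1}$$

• Consider the characteristic $d\eta/d\sigma=W$ issued from $z\in\Omega$. Since $|W|\le\frac13$, it stays in $\Omega$ up to the face $\sigma=T$. Write it $(x,\sigma+\tau,\eta+\tau v^*(z,\tau))$ for $0\le\tau\le T-\sigma$, so that $|v^*|\le\frac13$. Taylor's formula gives

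$$v^*=v_0(z)+\tau v_1(z)+\tau^2\omega^*(z,\tau),$$

where $v_0$ and $v_1$ are polynomial, because $W$ is, and $\omega^*$ is smooth.

Let $\omega$ be a polynomial at distance at most $\varsigma$ from $\omega^*$ in the $C^1$ norm on this polytope of pairs $(z,\tau)$. Set

$$v=v_0+\tau v_1+\tau^2\omega,\qquad\gamma(z,\tau)=(x,\sigma+\tau,\eta+\tau v).$$

For $\varsigma$ small, $|v|\le\frac12$. The defect $\partial_\tau(\tau v)-W(\gamma)$ is a polynomial. By comparison with the exact characteristic it is $O(\varsigma\tau^2)$, uniformly. So it is equal to $\tau^2\delta(z,\tau)$, where $\delta$ is polynomial and $\|\delta\|=O(\varsigma)$. We integrate the derivative of $U$ along $\gamma$ and use (6.1):

$$U(z)=U(\gamma(z,T-\sigma))-\int_0^{T-\sigma}\tau^2\,\partial_\eta U(\gamma)\cdot\delta\;d\tau. \tag{6.2}$$

The first term on the right is a polynomial in $z$.

• For fixed $(z,\tau)$, the function $g(b)=U(x,\sigma+\tau,\eta+\tau b)$ is holomorphic near $B$. Let $(\mathbf e_j)$ be the canonical basis of $\mathbb C^n$. The Cauchy formula on the boundary of the square $|\zeta|\le\frac15$ gives

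$$\tau\,\partial_{\eta_j}U(\gamma)=\frac1{2\pi i}\oint g(v+\zeta\mathbf e_j)\frac{d\zeta}{\zeta^2}, \tag{6.3}$$

$$\tau^2\,\partial_{\eta_j}\partial_{\eta_k}U(\gamma)=\frac1{(2\pi i)^2}\oint\!\!\oint g(v+\zeta\mathbf e_j+\zeta'\mathbf e_k)\frac{d\zeta\,d\zeta'}{\zeta^2\zeta'^2}. \tag{6.4}$$

Parametrize the sides of the square affinely, and set $\tau=s(T-\sigma)$ with $s\in I$. The kernels are then rational. The function $U$ is evaluated at the points

$$\Lambda(z,s,b)=\big(x,\ \sigma+s(T-\sigma),\ \eta+s(T-\sigma)b\big),$$

where $b$ is a polynomial in $z$, $s$ and the contour parameters, with $|b|\le\frac12+\frac25<1$. The map $\Lambda$ sends $\Omega\times I\times B$ into $\Omega$ and is affine in each factor. By Lemma 5.1, all the evaluation maps are admissible.

• By (6.2) and (6.3), $U$ is a transform of itself of size $O(\varsigma)$. We fix $\varsigma$ so that the size is at most $1/3$.

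Now differentiate (6.2) with respect to $\operatorname{Re}\eta_j$. The limits of integration and the first two components of $\gamma$ do not depend on $\eta$. So the new integrand is a combination, with polynomial coefficients, of the left hand sides of (6.3) and (6.4). This is the purpose of the factor $\tau^2$. Hence $\partial_{\eta_j}U$ is a transform of $U$. By holomorphy and (6.1), so are all the other first derivatives. Corollary 5.1 with $\pi(x)=(x,1,0)$ ends the proof. □

**Remark 6.1.** Suppose $H$ is the first coordinate of a $C^1$ map $Y$ on $I^d$ such that $\partial_{x_j}Y=P_j(x,Y)$, with polynomial $P_j$. Then Theorem 6.1 applies, with $y(t,x)=(Y(tx),tx,x)$.

This covers every *elementary function*, by which we mean a formula built from constants, coordinates, the four operations, real powers, $\exp$, $\log$, $\sin$ and $\arctan$, each used inside its domain of analyticity. One lists in $Y$ all subexpressions, together with $1/u$, $\cos u$ or $1/(1+u^2)$ where a derivative requires it. The error function and the Bessel, elliptic and Painlevé functions, on intervals free of singularities of their equations, are covered as well.

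**Corollary 6.1.** *Let $H$ and $F$ be as in Theorem 6.1, and let $0<K<1$. There exist PL maps $e_0,\dots,e_r$ such that the algorithm of Section 2, with target $F$ and $\mathcal E=\mathbb Re_0$, satisfies*

$$\max_{x\in I^d}|f_k(x,0)-H(x)|\le K^k\|F\|\qquad\text{for all }k.$$

*Each layer is trained by a convex minimization in $r+1$ real unknowns.*

*Proof.* Iterate the equation of $F$ until its constant is at most $K$, and apply (2.5). □

## 7. Discussion

### 7.1. Some structure is necessary

Theorem 6.1 cannot be extended to all analytic functions, even if $F$ is only required to be continuous.

**Proposition 7.1.** *Let $\mathcal B$ be the Banach space of real series $H(x)=\sum h_nx^n$ with $\sum2^n|h_n|<\infty$. The elements of $\mathcal B$ which are on $I$ of the form $F(x,0)$, with $F$ a continuous solution of (2.2-2.3) on a unit cube of any dimension, form a meager set.*

*Proof.* Represent $e_0,\dots,e_r$ by ReLU networks, followed for $i\ge1$ by the projection on the cube. Fix the dimension, $r$, the architectures and an integer $N\ge2$. Require all weights to be bounded by $N$, and $K\le1-1/N$. Countably many such families contain all the solutions.

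Within one family, the $k$-th fixed point iterate is at distance $O((1-1/N)^k)$ from $F$. By induction, it is a $C^k$-Lipschitz function of the finitely many parameters. So, for small $\varepsilon$, the functions $F(\cdot,0)$ of the family are covered by $\varepsilon^{-C'}$ closed balls of radius $\varepsilon$ in $C^0(I)$. The same holds for the closure of the family. A ball of $\mathcal B$ contains balls of every finite dimension, so it has no such covering. Each family is therefore nowhere dense in $\mathcal B$. □

### 7.2. Complexity

In Corollary 6.1, accuracy $\varepsilon$ needs $O(|\log\varepsilon|)$ layers and trained coefficients, for any number $d$ of variables. This is the scaling obtained in [4] for univariate polynomials. Three limitations should be kept in mind.

• The training uses the values of $F$, and not only those of $H$. The plain fixed point iteration has the same error bound and needs no data.

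• The direct evaluation of $f_k$ takes $O(r^k)$ operations, which is a power of $1/\varepsilon$. So we claim no improvement on the size of ordinary feedforward networks [15]. The branching can be removed for refinement operators with an integer dilation [3], but our maps are not of this kind.

• The numbers $D$ and $r$ depend on $H$ and are large. We have not estimated them, and no numerical test is reported.

### 7.3. Three open problems

In one variable, rigidity is proved here for expanding maps, and for arbitrary maps only under the growth condition of Proposition 3.1. We do not know whether this condition can be dropped, nor whether Theorem 3.1 (i) holds for $C^\infty$ functions.

By Lemma 2.1 and Proposition 3.1, the least $D$ in Problem 1 is $1$ for $1/(1+x)$. Its value for $e^x$ is unknown.

Finally, it would be interesting to characterize the slices of analytic solutions. They include all the functions of Theorem 6.1, and they form a meager set by Proposition 7.1.
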